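# Asynchronous Linear Periodic Control under Smooth Disturbances: Clock Offsets Cost One Round Trip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the performance lost to unknown, constant clock offsets in decentralized linear control. The plant is linear and time-invariant (LTI), has any order, and may contain constant delays. The stations use linear periodic controllers of unrestricted bandwidth, and any groups of them may share a clock. First we prove that such controllers cannot outperform LTI controllers equipped with communication links of certain explicit latencies. We then prove the converse when disturbances and controls act through sufficiently smoothing dynamics. Under this roll-off condition the two classes have the same optimal worst-case $L^2$ gain. If $d(p,q)$ is the propagation time from station $p$ to station $q$, the latency is $d(p,q)$ with a common clock and $2d(p,q)+d(q,p)$ with independent clocks. Finally, we show that on every stable network these latencies are exact thresholds for a tracking problem, and that the roll-off condition cannot be omitted.

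## 1. Introduction

The samplers, holds and schedules of a networked control system run on local clocks, and there are limits to how well these clocks can be synchronized [1]. Wakaiki, Okano and Hespanha [2] therefore treated the offset between a sensor clock and a controller clock as an unknown constant. They found a sufficient condition for stabilizing multi-input plants and the exact offset bound for first-order plants. They also compared time-invariant controllers with periodic ones. Time-varying offsets and quantization were studied in [3]. These works concern the stability of a loop with one sensor and one controller. Behind them lies a broader question: how much performance does a network lose without synchronization, and which of its clocks matter?

We answer this question for linear periodic controllers, keeping the constant offsets of [2] and allowing any plant order, any number of stations and any assignment of stations to clocks. Three obstacles must be overcome.

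*Nonconvexity:* The usual way to bound the performance of a periodic controller is to average over time shifts [4]. However, an average of decentralized closed loops need not come from a decentralized controller.

*Unknown phases:* Periodic stations can exchange information through the plant by modulation. With an unknown offset, the receiver does not know the phase of the carrier.

*Echoes and unstable controllers:* The first arrival of a signal may be much weaker than its later echoes. Moreover, an unstable controller cannot simply be split entry by entry among the stations.

Our contributions are as follows. From the propagation times and the clock assignment we define latencies $\delta(p,q)$. We show that the closed loop of any stabilizing periodic controller, averaged over the offsets, is produced by an LTI controller whose information travels with these latencies. This needs no further assumption. Conversely, under a roll-off condition, finite-dimensional periodic stations can imitate any such LTI controller, uniformly over all offsets. For independent clocks,

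$$\delta(p,q)=d(p,q)+\big(d(p,q)+d(q,p)\big).$$

Thus the lack of synchronization costs exactly one round trip. It triples the latency in a symmetric network, and it costs nothing in a strongly connected network without delays.

That periodic stations can do more than LTI stations is classical [5]; see [6] for the interpretation as communication through the plant. The closest results are those of Miller and Davison [7] and Ranganathan and Miller [8]. The latter recover centralized $H^\infty$ performance for strongly connected, delay-free plants under a relative-degree condition, using local controllers that follow a common schedule. Here the common clock and the connectivity assumption are removed, delays are allowed, and the construction is matched by a lower bound. Our construction requires fast modulation, so it does not settle the problem with a fixed update period posed in [2].

Several tools are borrowed. The averaging uses Feshbach's projection formula [9]. The cancellation of phases has the structure of Shamir's three-pass protocol [10]. Static relay gains go back to Corfmat and Morse [11], and the difficulty of realizing structured unstable controllers was identified in [12].

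Section 2 states the problem. Sections 3 and 4 prove the lower and upper bounds. Section 5 combines them and examines their sharpness.

*Notation and definitions:* The imaginary unit is $j$. Signals are locally square integrable and vanish for sufficiently negative times. We write $\|x\|_\sigma^2=\int e^{-2\sigma t}|x(t)|^2dt$ and $\|x\|=\|x\|_0$. The induced norm is called the $\sigma$-gain. For a causal operator it is nonincreasing in $\sigma$.

A transfer function is bounded and holomorphic in some right half-plane, and is identified with the corresponding operator. It is *stable* if that half-plane can be taken as $\operatorname{Re}s>-\alpha$ with $\alpha>0$. Coprimeness refers to the ring of stable functions.

A causal operator has *latency* $\theta$ if its output vanishes until at least $\theta$ after its input begins. For a transfer function $H$, this means that $e^{s\theta}H$ is also a transfer function. Infinite latency means $H=0$. Finally, $\deg H$ is the supremum of the integers $m$ such that $H(s)=O(|s|^{-m})$ as $|s|\to\infty$ in some half-plane $\operatorname{Re}s>-\alpha$, $\alpha>0$.

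## 2. Problem Statement

The plant is

$$\dot x=Ax+B_ww+Bu,\qquad y=Cx+D_yw,\qquad z=C_zx+D_zu+D_ww. \tag{1}$$

Each coefficient may contain constant delays: it is a finite sum $\sum_\theta M_\theta e^{-s\theta}$ with real matrices $M_\theta$ and $\theta\ge0$. There are $N$ stations, and station $p$ measures $y_p$ and applies $u_p$. Communication channels are included in the plant, for example as a delay followed by a first-order lag.

Let $G$, $P_{yw}$ and $P_{zu}$ be the transfer matrices from $u$ to $y$, from $w$ to $y$ and from $u$ to $z$. For large $|s|$ in any right half-plane,

$$G(s)=C(sI-A)^{-1}B=\sum_{m\ge1}s^{-m}\sum_\theta G^{m,\theta}e^{-s\theta}, \tag{2}$$

where each inner sum is finite. The *first arrival* of a block or entry of $G$ is the least $\theta$ that occurs in it with a nonzero coefficient, or $\infty$ if there is none. The block or entry has this latency.

Form a graph on the stations in which the edge $p\to q$ has length equal to the first arrival of $G_{qp}$. The *propagation time* $d(p,q)\in[0,\infty]$ is the length of a shortest path from $p$ to $q$, with $d(p,p)=0$.

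There are $M$ clocks, and station $p$ uses clock $c(p)$. At time $t$, clock $i$ reads $t+\Delta_i$. The vector $\Delta\in\mathbb R^M$ is constant and completely unknown. We speak of a *common clock* if $c$ is constant and of *independent clocks* if $c$ is injective.

A *periodic controller* consists of periods $h_1,\dots,h_M>0$ and real causal linear operators $K_p:y_p\mapsto u_p$. Each $K_p$ has finite $\sigma$-gain for some $\sigma$ and commutes with the shift by $h_{c(p)}$. This class contains LTI controllers and sampled-data controllers with anti-aliasing filters. With $(S_\tau x)(t)=x(t-\tau)$, the operator that actually acts on the plant is

$$K^\Delta=\operatorname{diag}\big(S_{-\Delta_{c(p)}}K_pS_{\Delta_{c(p)}}\big).$$

The loop is well posed because the $\sigma$-gain of $G$ tends to zero as $\sigma\to\infty$.

Add an input $\xi$ to the state equation and an input $v$ to $y$. The controller is *stabilizing* if, for some $\alpha>0$, the map $(\xi,v)\mapsto(x,u)$ has finite $(-\alpha)$-gain uniformly in $\Delta$. Let $T^\Delta$ be the closed-loop map from $w$ to $z$.

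**Problem 2.1.** *Determine*

$$\gamma(c):=\inf\ \sup_{\Delta\in\mathbb R^M}\|T^\Delta\|,$$

*where the infimum is over all stabilizing periodic controllers.*

We compare $\gamma(c)$ with a problem that has no clocks. Given numbers $\delta(p,q)\in[0,\infty]$, let $\mathcal S(\delta)$ be the set of real transfer matrices whose $(q,p)$ block has latency $\delta(p,q)$. Stability of an LTI controller $u=Ky$ is defined as above, and $T(K)$ is its closed-loop map. Set

$$\gamma_{\rm LTI}(\delta):=\inf\{\|T(K)\|_\infty:\ K\in\mathcal S(\delta)\text{ is stabilizing}\}.$$

An infimum over the empty set is $\infty$.

## 3. Averaging of the Closed-loop System

### 3.1 Covered chains and their basic properties

A *chain* from $p$ to $q$ is a sequence of stations $p=p_0,p_1,\dots,p_\ell=q$, with repetitions allowed. Its $k$th step goes from $p_{k-1}$ to $p_k$, and its length is $\sum_kd(p_{k-1},p_k)$. A pair of positions $(i,i')$ *covers* step $k$ if

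$$i<k\le i'\quad\text{and}\quad c(p_i)=c(p_{i'}).$$

The chain is *covered* if each of its steps is. From now on,

$$\delta(p,q):=\text{the least length of a covered chain from }p\text{ to }q. \tag{3}$$

The minimum is attained, since finite lengths are sums of numbers from a finite set. The chain with no steps gives $\delta(p,p)=0$.

**Proposition 3.1.** *The latencies $\delta$ satisfy the triangle inequality, and*

$$d(p,q)\le\delta(p,q)\le2d(p,q)+d(q,p).$$

*The left inequality is an equality if $c(p)=c(q)$. The right one is an equality if the clocks are independent.*

*Proof.* A concatenation of covered chains is covered. Every chain from $p$ to $q$ has length at least $d(p,q)$. The chain $p,q,p,q$ is always covered, and the chain $p,q$ is covered if $c(p)=c(q)$. Only the last assertion remains.

Let the clocks be independent and $p\ne q$. Regard the steps of a covered chain as the edges of a directed multigraph on the stations. Take a set $X$ that contains $p$ but not $q$. If exactly one step left $X$, all earlier stations would lie in $X$ and all later ones outside it. That step would not be covered. Hence at least two steps leave $X$.

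By Menger's theorem there are two edge-disjoint paths from $p$ to $q$. After they are removed, out-degree minus in-degree equals $1$ at $q$, $-1$ at $p$ and $0$ elsewhere. The remaining edges therefore contain a path from $q$ to $p$. The three paths have total length at least $2d(p,q)+d(q,p)$. ∎

### 3.2 The averaged controller

The operator $K^\Delta$ depends on $\Delta$ only through the torus $\prod_i\mathbb R/h_i\mathbb Z$. Let $\mathbb E$ denote the uniform average over this torus.

**Theorem 3.2.** *For every stabilizing periodic controller there is a stabilizing LTI controller $\bar K\in\mathcal S(\delta)$ with $T(\bar K)=\mathbb E\,T^\Delta$.*

*Proof.* Work with $\Delta$-dependent signals under the norm $(\mathbb E\|\cdot\|_\sigma^2)^{1/2}$. Then $\mathbb E$ and $\mathbb E^\perp:=I-\mathbb E$ are orthogonal projections that commute with the plant. Write $K$ for the operator that acts as $K^\Delta$ at each $\Delta$. It is well defined because shifts are strongly continuous. Choose $\sigma$ so large that the product of the gains of $K$ and $G$ is less than $1/2$.

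Let $\xi$ and $v$ be independent of $\Delta$, and denote averaged signals by bars. Since $\mathbb E^\perp y=G\mathbb E^\perp u$, we have $u=K\bar y+KG\mathbb E^\perp u$. Consequently

$$\bar u=\bar K\bar y,\qquad \bar K:=\sum_{\ell\ge0}\mathbb E\,(KG\mathbb E^\perp)^\ell K. \tag{4}$$

The averaged signals also satisfy the plant equations. Hence the averaged closed loop is the closed loop with the controller $\bar K$. Averaging does not increase a uniform gain bound, so $\bar K$ is stabilizing and $T(\bar K)=\mathbb E\,T^\Delta$.

A time shift by $\tau$ replaces $\Delta$ by $\Delta+(\tau,\dots,\tau)$, which preserves the uniform measure. Thus the averaged map $\bar Q:v\mapsto\bar u$ is time-invariant. So is $\bar K=\bar Q(I+G\bar Q)^{-1}$.

It remains to find the latencies. The $(q,p)$ block of (4) is a sum, over chains from $p$ to $q$, of terms

$$\mathbb E\,K_{p_\ell}G_{p_\ell p_{\ell-1}}\mathbb E^\perp K_{p_{\ell-1}}\cdots G_{p_1p_0}\mathbb E^\perp K_{p_0}. \tag{5}$$

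Suppose that step $k$ is not covered. Then none of $p_k,\dots,p_\ell$ uses a clock from the set $\mathcal C=\{c(p_0),\dots,c(p_{k-1})\}$. Let $\mathbb E_{\mathcal C}$ be the average over the offsets of the clocks in $\mathcal C$. The signal

$$X=\mathbb E^\perp K_{p_{k-1}}\cdots G_{p_1p_0}\mathbb E^\perp K_{p_0}\bar y_{p_0}$$

depends only on these offsets and has mean zero. Hence $\mathbb E_{\mathcal C}X=0$. Now $\mathbb E_{\mathcal C}$ commutes with all the remaining factors in (5), and $\mathbb E=\mathbb E\,\mathbb E_{\mathcal C}$. The term therefore vanishes.

Only covered chains contribute. The term of a chain has latency equal to at least its length, which is at least $\delta(p,q)$. Thus $\bar K\in\mathcal S(\delta)$. ∎

## 4. Controller Design via Modulation

The idea is easiest to see for two independent clocks. Station $p$ multiplies a signal by $e^{j\Omega(t+\Delta_{c(p)})}$ and sends it to $q$. Station $q$ multiplies it by $e^{2j\Omega(t+\Delta_{c(q)})}$ and returns it. Station $p$ removes its own factor and sends the result to $q$, which removes the other factor. Both offsets cancel, although neither has been estimated. The three passes use the frequencies $\Omega$, $3\Omega$ and $2\Omega$, so filters can separate them. We carry out this idea along an arbitrary covered chain.

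### 4.1 Preliminaries

**Lemma 4.1.** *There is a constant real block-diagonal matrix $L$ such that, for all $p\ne q$, the $(q,p)$ block of $(I-GL)^{-1}G$ has first arrival $d(p,q)$.*

*Proof.* The series $G+GLG+\cdots$ shows that the first arrival is at least $d(p,q)$. It also shows that the coefficients in the expansion (2) of this block are polynomials in $L$.

Let $d(p,q)<\infty$. Among the shortest paths choose one, $p_0,\dots,p_\ell$, with the fewest edges, and support $L$ on its interior stations. Consider the terms of degree $\ell-1$ in $L$ and of delay $d(p,q)$. They come from shortest paths with $\ell$ edges through those stations. On any such path, the $k$th station is one whose shortest paths from $p$ need a minimum of exactly $k$ edges. So only the chosen path contributes. Its contribution is nonzero if each $L_{p_k}$ is a rank-one matrix joining entries that carry the first arrivals.

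For each pair with $d(p,q)<\infty$ we have thus found a nonzero polynomial in $L$. Choose $L$ where none of them vanishes. ∎

The local substitution $u\mapsto u+Ly$ preserves the form (1), stability, $d$, $\delta$, $\deg P_{yw}$ and $\deg P_{zu}$. It also maps $\mathcal S(\delta)$ onto itself. In the rest of this section we may therefore assume that $G_{qp}$ has first arrival $d(p,q)$ whenever $p\neq q$.

For each $p\ne q$ with $\delta(p,q)<\infty$, fix a covered chain of length $\delta(p,q)$ with the fewest steps. Its consecutive stations differ, because a repetition could be deleted. For step $k$, fix a scalar entry of $G_{p_kp_{k-1}}$ with first arrival $d(p_{k-1},p_k)$. Let $m_k$ be the least power of $1/s$ at this arrival, and put $\rho=\sum_km_k$.

Let $r$ be the largest $\rho$ among these chains, or $r=1$ if there are none. This integer is determined from $G$ and $c$ alone.

**Assumption 4.2** (Roll-off). $\deg P_{yw}+\deg P_{zu}>r$.

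The assumption holds whenever the disturbances, including sensor noise, enter through a low-pass filter of relative degree $r+1$. For example, suppose that each $G_{qp}$, $p\neq q$, is $e^{-sd(p,q)}$ times a rational matrix of relative degree one. Then $L=0$ works, with $r=1$ for a common clock and $r=3$ for independent clocks.

**Theorem 4.3.** *Let Assumption 4.2 hold, let $K\in\mathcal S(\delta)$ be stabilizing, and let $\epsilon>0$. There is a stabilizing periodic controller, finite-dimensional at every station, such that*

$$\sup_\Delta\|T^\Delta-T(K)\|<\epsilon.$$

The proof occupies the rest of the section.

### 4.2 Realization by stable links

We first express $K$, which may be unstable, through stable components with the same latencies.

**Lemma 4.4.** *Every stabilizing $K\in\mathcal S(\delta)$ has a left coprime factorization $K=U^{-1}V$ with stable $U,V\in\mathcal S(\delta)$ and $\deg(U-I)\ge1$.*

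*Proof.* The map $Q=K(I-GK)^{-1}$ is stable and $K=Q(I+GQ)^{-1}$. Hence $K$ is meromorphic in a half-plane $\operatorname{Re}s>-\alpha$ and bounded there for large $|s|$. Taking principal parts gives $K=K_u+K_s$, where $K_s$ is stable and $K_u$ is strictly proper and rational, with all its poles in $\operatorname{Re}s\ge0$.

Let $\mathcal Z$ be the set of matrices whose $(q,p)$ block vanishes whenever $\delta(p,q)=\infty$. It contains $K_u$. By the triangle inequality, it is closed under products and inverses.

Group the stations into the strongly connected components of the graph. Within a component $\delta$ is finite, by Proposition 3.1. In a suitable order of the components, $G$ and all members of $\mathcal Z$ are block triangular. Let a superscript $\circ$ denote the block-diagonal part. Let $\chi$ and $\chi^\circ$ be the pole polynomials of $K_u$ and $K_u^\circ$.

*Step 1: $\chi$ divides $\chi^\circ$.* Take a rational left coprime factorization $K_u=U_0^{-1}V_u$ and put $V_0=U_0K$. The pair $(U_0,V_0)$ is stable and left coprime. The loop equations are

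$$\mathbf X\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}\xi\\V_0v\end{bmatrix},\qquad \mathbf X=\begin{bmatrix}sI-A&-B\\-V_0C&U_0\end{bmatrix}.$$

By stability, $\mathbf X^{-1}\operatorname{diag}(I,V_0)$ is holomorphic in $\operatorname{Re}s\ge0$. So is

$$\mathbf X^{-1}\begin{bmatrix}0\\U_0\end{bmatrix}=\begin{bmatrix}0\\I\end{bmatrix}+\mathbf X^{-1}\begin{bmatrix}B\\0\end{bmatrix}.$$

The Bezout identity now shows that $\mathbf X^{-1}$ is holomorphic there. Thus

$$\det\mathbf X=\det(sI-A)\,\det U_0\,\det(I-KG)$$

has no zeros in $\operatorname{Re}s\ge0$. The same determinant formed for $K^\circ$ is holomorphic, and $\det(I-K^\circ G)=\det(I-KG)$. The unstable zeros of a coprime denominator are those of the pole polynomial, with multiplicities. Dividing the two determinants proves the claim.

*Step 2: a denominator in $\mathcal Z$.* Stabilize each diagonal block of $K_u^\circ$ by a strictly proper rational controller. Collect these controllers as $N_JD_J^{-1}$, with block-diagonal right coprime factors and $D_J(\infty)=I$. Then $\chi^\circ\det(D_J-K_u^\circ N_J)$ has no zeros in $\operatorname{Re}s\ge0$. The stable matrix $\Lambda=U_0D_J-V_uN_J$ satisfies

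$$\det\Lambda=\det U_0\,\det(D_J-K_u^\circ N_J).$$

By Step 1 this has no zeros in $\operatorname{Re}s\ge0$, and it is nonzero at infinity. Hence $\Lambda^{-1}$ is stable, and

$$U_1:=\Lambda^{-1}U_0=(D_J-K_uN_J)^{-1}$$

is another left coprime denominator of $K$. It lies in $\mathcal Z$ and satisfies $U_1(\infty)=I$.

*Step 3: the latencies.* Let $\theta_*$ be the largest finite value of $\delta$. The series $\log U_1=-\sum_{k\ge1}(I-U_1)^k/k$ lies in $\mathcal Z$ and is holomorphic and zero at infinity. It therefore has a smooth impulse response. Let $Y$ be the transform of this response restricted to $[0,\theta_*]$. Then $Y\in\mathcal Z$ is stable and $\deg Y\ge1$.

Set $U=e^{-Y}U_1$ and $V=UK$. Since $e^{\pm Y}$ are stable, this is again a coprime factorization. Since $Y-\log U_1$ has latency $\theta_*$, so does

$$U-I=(e^{-Y}-e^{-\log U_1})U_1.$$

Thus $U\in\mathcal S(\delta)$, and the triangle inequality gives $V\in\mathcal S(\delta)$. ∎

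Put $\Gamma=[\,V\ \ I-U\,]$ and consider the *ideal network*

$$\tilde u=\Gamma\psi+e,\qquad \psi=\begin{bmatrix}y\\\tilde u\end{bmatrix},\qquad u=\tilde u+u^{\rm c}. \tag{6}$$

For $e=u^{\rm c}=0$ it implements $K$. The input $u^{\rm c}$ will hold the carriers, and $e$ the transmission errors.

If $UX_1+VX_2=I$ with stable $X_1,X_2$, then (6) reads $U(\tilde u-X_1e)=V(y+X_2e)$. Thus $e$ is equivalent to stable injections at the input and output of the plant. All maps from $(w,\xi,v,e,u^{\rm c})$ to $(x,\psi,z)$ are therefore stable. We denote them by $\Psi_{\psi e}$, $\Psi_{ze}$, and so on.

**Lemma 4.5.** *Let Assumption 4.2 hold. For every integer $\mu\geq 1$, we can replace $\Gamma$ by a matrix $\Gamma_*$ with the following properties. Each nonzero entry from station $p$ to station $q$ is $e^{-s\delta(p,q)}$ times a stable real rational function of relative degree at least $\mu$. The ideal network remains stable, and its map $T_*:w\mapsto z$ satisfies $\|T_*-T(K)\|_\infty<\epsilon/2$.*

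*Proof.* First replace $\Gamma$ by $\phi\Gamma$, where $\phi=(1+s/\lambda)^{-\mu-1}$. This amounts to the feedback $e=(\phi-1)\Gamma\psi$. As $\lambda\to\infty$, the factor $\phi-1$ stays bounded and tends to zero locally uniformly.

The loop transfer matrix $\Gamma\Psi_{\psi e}$ tends to zero as $|s|\to\infty$, because $G$ and $I-U$ do. The small gain theorem thus gives stability for large $\lambda$. The change in the closed-loop map is bounded pointwise by a constant times $|\phi-1|\,\|\Psi_{ze}\|\,\|\Psi_{\psi w}\|$. This tends to zero uniformly, since $\deg P_{zu}+\deg P_{yw}\ge1$.

Each nonzero entry of $\phi\Gamma$ is $e^{-s\delta(p,q)}(1+s)^{-\mu}$ times a stable function that vanishes at infinity. Such a function is a uniform limit of stable real rational functions on $\operatorname{Re}s\ge0$. A second use of the small gain theorem completes the proof. Stability extends slightly to the left of the imaginary axis because the perturbation vanishes at infinity. ∎

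Set

$$n=r+1,\qquad f(s)=(1+s)^{-n}.$$

Apply Lemma 4.5 with $\mu=2n(\ell_{\max}+1)$, where $\ell_{\max}$ is the largest number of steps in the fixed chains. From now on, the ideal network and the maps $\Psi$ refer to $\Gamma_*$. Fix $\alpha\in(0,1)$ small enough that the finitely many stability and degree bounds used below hold on $\operatorname{Re}s\ge-\alpha$.

Entries of $\Gamma_*$ within one station are implemented locally. Every other nonzero entry is called a *link*. If its chain has $\ell$ steps, the link can be written as

$$e^{-s\delta(p,q)}f^{2\ell+2}R \tag{7}$$

with $R$ stable, proper and rational.

Let $g_k$ be the entry of $\Psi_{yu^{\rm c}}$ in the position chosen for step $k$. The controller of the ideal network has degree at least $2n$, so $\deg(\Psi_{yu^{\rm c}}-G)>r$. Hence $g_k$ is stable, and its expansion through order $s^{-r}$ agrees with that of the chosen entry of $G$.

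### 4.3 Carrier frequencies and echo cancellation

**Lemma 4.6.** *Each link can be assigned integers $\nu_0=0,\nu_1,\dots,\nu_\ell,\nu_{\ell+1}=0$ such that:*

1. *the numbers $\nu_1,\dots,\nu_\ell$ of all the links are positive and pairwise distinct;*
2. *for each link and each clock $i$, $\ \sum_{k:\,c(p_k)=i}(\nu_{k+1}-\nu_k)=0$.*

*Proof.* No two steps $k<k'$ of a fixed chain are covered by the same set of pairs. Otherwise no covering pair would have exactly one end among the positions $k,\dots,k'-1$. Deleting these positions would leave a covered chain with fewer steps and no greater length.

Give a different power of two to every covering pair of every link. Let $\nu_k$ be the sum of the powers of the pairs that cover step $k$. The first property follows. A pair $(i,i')$ adds its power to the increment at position $i$ and subtracts it at position $i'$. These positions use the same clock, which gives the second property. ∎

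The next lemma isolates the first arrival by combining several frequency bands. We write $\lesssim$ for an inequality up to a constant independent of $\Omega$, $\Delta$ and the signals.

**Lemma 4.7.** *There is an unbounded set of $\Omega>0$ for which the following holds. Each link has a finite set $\mathcal B$ of positive integers, independent of $\Omega$, and complex weights $\beta_b$, $b\in\mathcal B$, with $|\beta_b|\lesssim\Omega^r$ and*

$$|f(s)|^2\Big|\sum_{b\in\mathcal B}\beta_b\prod_{k=1}^\ell g_k(s+jb\nu_k\Omega)-e^{-s\delta(p,q)}\Big|\lesssim\Omega^{-1} \tag{8}$$

*for $-\alpha\le\operatorname{Re}s\le0$. The integers $b\nu_k$, $1\le k\le\ell$, are distinct over all links, bands and steps.*

*Proof.* Let $|s|\le\Omega/2$. Substitute $s+jb\nu_k\Omega$ into the expansion of $g_k$, and expand its negative powers in $s/(b\Omega)$. Multiplying the results gives

$$\prod_kg_k(s+jb\nu_k\Omega)=\sum_{m=1}^{\rho}\sum_{\vartheta\in\Theta}(b\Omega)^{-m}Z_\vartheta^{\,b}\,\pi_{m,\vartheta}(s)+O\big((1+|s|)^\rho\Omega^{-\rho-1}\big), \tag{9}$$

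where $Z_\vartheta=e^{-j\Omega\vartheta}$. The functions $\pi_{m,\vartheta}$ do not depend on $b$ or $\Omega$. The finite set $\Theta$ consists of sums $\sum_k\nu_k\theta_k$ with $\theta_k\ge d(p_{k-1},p_k)$.

Since every $\nu_k$ is positive, the least element $\vartheta_0$ of $\Theta$ arises only when every step contributes its first arrival. Hence

$$\pi_{m,\vartheta_0}=0\quad(m<\rho),\qquad \pi_{\rho,\vartheta_0}=\pi_0e^{-s\delta(p,q)}$$

with a constant $\pi_0\ne0$.

For $\vartheta\ne\vartheta_0$, the set of $\Omega$ with $|Z_\vartheta-Z_{\vartheta_0}|<\epsilon_0$ has density $O(\epsilon_0)$. For small $\epsilon_0$, an unbounded set of $\Omega$ therefore avoids all these finitely many sets, for all links at once. For such $\Omega$ and a positive integer $b_0$, define

$$F(Z)=\sum_{b\in\mathcal B}F_bZ^b:=\Big(\frac Z{Z_{\vartheta_0}}\Big)^{b_0}\prod_{\vartheta\ne\vartheta_0}\Big(\frac{Z-Z_\vartheta}{Z_{\vartheta_0}-Z_\vartheta}\Big)^{\rho}.$$

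Here $\mathcal B=\{b_0,\dots,b_0+\rho(|\Theta|-1)\}$, and the coefficients $F_b$ are bounded. We have $F(Z_{\vartheta_0})=1$. The multiple zeros of $F$ give

$$\sum_bF_b\,b^iZ_\vartheta^{\,b}=0\qquad(0\le i<\rho,\ \vartheta\ne\vartheta_0).$$

Take $\beta_b=(b\Omega)^\rho F_b/\pi_0$. By (9), the difference in (8) is $O((1+|s|)^\rho/\Omega)$. This proves (8) for $|s|\le\Omega/2$. For $|s|>\Omega/2$, the difference is $O(\Omega^\rho)$ and $|f|^2=O(\Omega^{-2n})$, so (8) holds again.

Finally, choose $b_0$ large. The ratios of elements of the sets $\mathcal B$ are then close to one. Since the $\nu_k$ are distinct, so are the products $b\nu_k$. ∎

### 4.4 Proof of Theorem 4.3

*Step 1: the controller.* Choose nonnegative integers $m_w\le\deg P_{yw}$ and $m_z\le\deg P_{zu}$ with $m_w+m_z=n$. Put

$$\kappa=\Omega^{m_z-1/2}.$$

For each link and each $b\in\mathcal B$, let $\omega_k=b\nu_k\Omega$. Let $\psi_{\rm in}$ be the component of $\psi$ read by the link, and let $y^{(k)}$ be the output component belonging to $g_k$. Station $p_k$ performs three operations.

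1. It applies the filter $f(s-j\omega_k)^2$ to $R\psi_{\rm in}$ if $k=0$, and to $\kappa^{-1}y^{(k)}$ otherwise.
2. It multiplies the result by $\exp\big(j(\omega_{k+1}-\omega_k)(t+\Delta_{c(p_k)})\big)$. Call the product $o_k$.
3. If $k<\ell$, it adds $2\kappa\operatorname{Re}o_k$ to the component of $u^{\rm c}$ belonging to $g_{k+1}$. If $k=\ell$, it adds $\operatorname{Re}(\beta_bo_\ell)$ to the component of $\tilde u$ written by the link.

These operations use only local signals and the local clock reading. They have real finite-dimensional realizations with period $2\pi/\Omega$, and they contain no algebraic loop.

*Step 2: cancellation of the offsets.* Let $\Phi_k(t)$ be the product of the multipliers at positions $0,\dots,k-1$. It is a carrier of frequency $\omega_k$ with a constant unknown phase. Lemma 4.6 gives

$$\Phi_0=\Phi_{\ell+1}=1\qquad\text{for every }\Delta.$$

For any transfer function $H$, we have $\Phi_kH(s)\Phi_k^{-1}=H(s-j\omega_k)$. Define the envelopes

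$$\eta_0=fR\psi_{\rm in},\qquad \eta_k=\kappa^{-1}f\,\Phi_k^{-1}y^{(k)}\quad(1\le k\le\ell).$$

Then $o_k=\Phi_{k+1}f\eta_k$, and in particular $o_\ell=f\eta_\ell$. Define the cross-talk $\zeta_k$ by

$$\eta_k=f^2g_k(s+j\omega_k)\,\eta_{k-1}+\zeta_k. \tag{10}$$

The actual loop is the ideal network driven by $w$, $u^{\rm c}$ and $e:=\tilde u-\Gamma_*\psi$.

*Step 3: estimates.* Let $\|\eta\|$ and $\|\zeta\|$ be the sums of the norms over all links, bands and positions. By (7), a link contributes

$$\operatorname{Re}\sum_b\beta_bf\eta_\ell-e^{-s\delta(p,q)}f^{2\ell+1}\eta_0$$

to $e$, where $\eta_\ell$ depends on $b$ and $\eta_0$ does not. Iterating (10) and using (8), we obtain $e=f\hat e$ with

$$\|\hat e\|\lesssim\Omega^{-1}\|\eta\|+\Omega^r\|\zeta\|. \tag{11}$$

Let $\omega\ne\omega'$ be multiples of $\Omega$. Every frequency is at distance at least $\Omega/2$ from one of them. Hence

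$$\|f(s-j\omega)f(s-j\omega')\|_\infty\lesssim\Omega^{-n}. \tag{12}$$

For the same reason, if $\omega\ne0$ and $H$ is a fixed stable matrix with $\deg H\ge m$, $0\le m\le n$, then

$$\|f(s-j\omega)H(s)\|_\infty\lesssim\Omega^{-m}. \tag{13}$$

Now insert $y=\Psi_{yu^{\rm c}}u^{\rm c}+\Psi_{ye}f\hat e+\Psi_{yw}w$ into the definition of $\eta_k$. The input $u^{\rm c}$ is a sum of terms $\kappa\Phi_kf\eta_{k-1}$ and their complex conjugates. Exactly one of them has the carrier frequency $\omega_k$, and it produces the first term of (10). The other carriers and $f\hat e$ are bounded by (12). The disturbance is bounded by (13), since $\deg\Psi_{yw}\ge m_w$. Therefore

$$\|\zeta\|\lesssim\Omega^{-n}\|\eta\|+\kappa^{-1}\Omega^{-n}\|\hat e\|+\kappa^{-1}\Omega^{-m_w}\|w\|. \tag{14}$$

In the same way, (10), the definition of $\eta_0$ and $\deg\Psi_{zu^{\rm c}}\ge m_z$ give

$$\|\eta\|\lesssim\|w\|+\|\hat e\|+\|\zeta\|+\kappa\Omega^{-n}\|\eta\|, \tag{15}$$

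$$\|z-T_*w\|\lesssim\|\hat e\|+\kappa\Omega^{-m_z}\|\eta\|. \tag{16}$$

*Step 4: closing the loop.* With our choice of $\kappa$, (11) and (14) imply

$$\|\hat e\|+\|\zeta\|\lesssim\Omega^{-1/2}\big(\|\eta\|+\|\hat e\|+\|w\|\big).$$

Also $\kappa\Omega^{-n}\le\kappa\Omega^{-m_z}=\Omega^{-1/2}$. All the operators are causal, so these inequalities hold for signals truncated at any finite time, where the norms are finite. For large $\Omega$ we can absorb the small terms and then remove the truncation. This yields

$$\|\eta\|\lesssim\|w\|,\qquad\|\hat e\|\lesssim\Omega^{-1/2}\|w\|,\qquad\|z-T_*w\|\lesssim\Omega^{-1/2}\|w\|,$$

uniformly in $\Delta$. With Lemma 4.5, this gives the required approximation.

Multiplication by a carrier is also an isometry for $\|\cdot\|_{-\alpha}$, and (8), (12) and (13) hold on $\operatorname{Re}s=-\alpha$. We can thus repeat the estimates in this norm with $(\xi,v)$ in place of $w$. The coefficients of $\xi$ and $v$ may now grow with $\Omega$, but they do not enter the small gain condition. For fixed large $\Omega$, the maps from $(\xi,v)$ to $\eta$ and $\hat e$ therefore have finite $(-\alpha)$-gain, uniformly in $\Delta$. The same follows for $u^{\rm c}$, $\psi$, $x$ and $u$. It also follows for the controller states, which belong to stable filters driven by $\psi$. Hence the controller is stabilizing. ∎

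## 5. Exact Cost of Clock Offsets

### 5.1 Main result

**Theorem 5.1.** *For every plant (1) and every clock assignment $c$, with $\delta$ defined by (3),*

$$\gamma(c)\ge\gamma_{\rm LTI}(\delta).$$

*Under Assumption 4.2, equality holds, and finite-dimensional local controllers approach the infimum whenever it is finite. In particular, under that assumption,*

$$\gamma(c)=\begin{cases}\gamma_{\rm LTI}(d)&\text{for a common clock},\\ \gamma_{\rm LTI}(2d+d^{\top})&\text{for independent clocks},\end{cases}$$

*where $d^\top(p,q)=d(q,p)$.*

*Proof.* Theorem 3.2 and $\|\mathbb E\,T^\Delta\|\le\sup_\Delta\|T^\Delta\|$ give the lower bound. Theorem 4.3 gives the upper bound. Proposition 3.1 evaluates $\delta$ in the two special cases. ∎

**Corollary 5.2.**

1. *If the plant has no delays, its graph is strongly connected and Assumption 4.2 holds, then $\gamma(c)$ equals the centralized LTI optimum, whatever the clock assignment.*
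2. *If the graph has no directed cycle through two or more stations and the clocks are independent, then $\gamma(c)$ equals the decentralized LTI optimum. Assumption 4.2 is not needed.*

*Proof.* In the first case $\delta=0$. In the second, $\delta(p,q)=\infty$ for $p\ne q$. Then $\mathcal S(\delta)$ consists of the decentralized LTI controllers. These are themselves periodic controllers, so the lower bound is attained. ∎

**Remark 5.3.** The set $\mathcal S(d)$ is closed under $K\mapsto KGK$. It is therefore quadratically invariant in the sense of [13], [14]. Under Assumption 4.2, a common clock thus provides exactly the information structure in which communication keeps pace with the plant. Independent clocks provide the slower structure $\mathcal S(2d+d^\top)$, which need not be quadratically invariant.

**Remark 5.4.** Formula (3) also quantifies partial synchronization. For example, if just two stations $a$ and $b$ share a clock, then

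$$\delta(p,q)\le\delta(p,a)+d(a,b)+\delta(b,q).$$

Information can then cross a long connection from $a$ to $b$ once, with round trips confined to its two ends.

### 5.2 Comparison with synchronized controllers

We next show that every latency $\delta(p,q)$ is the exact threshold of a control problem. Suppose that $\det(sI-A)$ has no zeros in $\operatorname{Re}s\ge0$. Fix $p\ne q$ and $\tau\ge0$. Let $E$ have a single nonzero entry, equal to one, in its $(q,p)$ block. Consider

$$y=Gu+Ww,\qquad z=u-e^{-s\tau}EWw,\qquad W=(1+s)^{-m}. \tag{17}$$

Station $q$ must reproduce, after time $\tau$, a disturbance observed at station $p$. All other control action is penalized.

**Proposition 5.5.** *If $m>r$ in (17), then $\gamma(c)=0$ if and only if $\tau\ge\delta(p,q)$.*

*Proof.* Assumption 4.2 holds, so it suffices to study $\gamma_{\rm LTI}(\delta)$. Since the plant is stable, $K$ is stabilizing exactly when $Q=K(I-GK)^{-1}$ is stable. Moreover,

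$$T(K)=(Q-e^{-s\tau}E)W.$$

Define the scalar $g$ by $EGE=gE$. If $\tau\ge\delta(p,q)$, the controller $K=e^{-s\tau}E/(1+e^{-s\tau}g)$ lies in $\mathcal S(\delta)$ and gives $T(K)=0$.

Conversely, suppose that stabilizing $K_i\in\mathcal S(\delta)$ satisfy $\|T(K_i)\|_\infty\to0$. In $\operatorname{Re}s\ge0$, the matrices $Q_i$ converge pointwise to $e^{-s\tau}E$ and are bounded by a fixed multiple of $|1+s|^m$. Let $H_i$ be the entry, in the position selected by $E$, of

$$Q_i\operatorname{adj}(I+GQ_i)=K_i\det(I+GQ_i).$$

It is stable, has latency $\delta(p,q)$, and converges pointwise to $e^{-s\tau}$. In particular $\delta(p,q)<\infty$. Also $|H_i(s)|\le C_0|1+s|^{m'}$ for constants $C_0,m'$ independent of $i$. The maximum principle, applied to $e^{s\delta(p,q)}H_i(s)/(1+s)^{m'}$, gives

$$|H_i(s)|\le C_0(1+s)^{m'}e^{-s\delta(p,q)}\qquad(s>0).$$

Letting first $i\to\infty$ and then $s\to\infty$, we obtain $\tau\ge\delta(p,q)$. ∎

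**Example 5.6.** Connect two stations by

$$G=\frac1{1+s}\begin{bmatrix}0&e^{-s\theta_2}\\e^{-s\theta_1}&0\end{bmatrix},$$

and take $p=1$, $q=2$ and $m=4$. With a common clock, the tracking error can be made arbitrarily small exactly when $\tau\ge\theta_1$. With independent clocks, this is possible exactly when $\tau\ge2\theta_1+\theta_2$. Between these thresholds, synchronization reduces a positive optimal gain to zero. If the return channel is removed, the gain with independent clocks is positive for every $\tau$.

### 5.3 The role of the roll-off condition

The equality in Theorem 5.1 can fail without Assumption 4.2. Take $m=0$ in (17) and a finite $\tau\ge\delta(p,q)$. The controller in the proof of Proposition 5.5 still gives $\gamma_{\rm LTI}(\delta)=0$.

Suppose that $\gamma(c)=0$. Then, along a sequence of periodic controllers, the maps $Q^\Delta:v\mapsto u$ converge to $e^{-s\tau}E$ in $0$-gain, and hence in every $\sigma$-gain with $\sigma>0$. For large fixed $\sigma$, the block-diagonal operators $K^\Delta=Q^\Delta(I+GQ^\Delta)^{-1}$ then converge to $e^{-s\tau}E/(1+e^{-s\tau}g)$. This limit is not block diagonal, a contradiction. Thus $\gamma(c)>0$, even with a common clock.

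## 6. Concluding Remarks

For linear periodic stations with unknown constant offsets, we reduced the optimal worst-case $L^2$ gain to an LTI problem with explicit communication latencies. The lower bound holds for every plant of the form (1), and it is exact under a roll-off condition. In that regime, independent clocks add precisely one round trip to every latency.

The controllers that approach the optimum use high carrier frequencies and large gains, so they rely on an accurate high-frequency model. We do not claim that the integer $r$ is the smallest possible, and the equivalent LTI problem need not be convex. Nonlinear controllers, which could estimate the offsets from pilot signals, lie outside the lower bound. The exact cost of offsets under a bandwidth limit, or with drifting clocks, is not determined here.
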